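\documentclass{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title[]{Nearest neighbor regression is universally consistent\\ exactly where the maximal inequality holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Stone, $k$-nearest neighbor regression in Euclidean space converges in $L^p$ whenever the response
has a finite $p$-th moment. We determine all separable metric spaces in which this is true. For $p>1$ they are the
spaces on which every probability measure satisfies a Hardy--Littlewood maximal inequality, and we describe them
by one forbidden configuration. The hyperbolic plane is not among them. We also settle $p=1$, where the class is
smaller, and find the exact growth of $k$ that is needed when ties are broken at random.
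\end{abstract}

\maketitle

\section{Introduction and main result}

\subsection{Introduction.}
The $k$-nearest neighbor method only needs a distance, and so it is applied to strings, trees, curves and points on
manifolds. Its basic guarantee is Euclidean: Stone \cite{stone} proved consistency in $\mathbb{R}^D$ for every
distribution, and almost sure versions are in \cite{devroye, dgkl}. For \emph{classification} the situation in
metric spaces is now understood. The rule is consistent if the Lebesgue--Besicovitch differentiation theorem holds
\cite{cg, cd}. In a complete separable space that theorem holds for all measures exactly when the space has
$\sigma$-finite Nagata dimension \cite{preiss, ag}, and Pestov \cite{pestov} showed that this condition is also
necessary for universal consistency.

Less is known about \emph{regression}. Differentiation is enough when the regression function is bounded \cite{ffl}.
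For unbounded responses the standard tool is Stone's domination condition, \eqref{eq:stone} below. The geometric
lemma behind it extends to finite Nagata dimension if there are no distance ties, and fails if there are \cite{ckp}.
Recently Gy\"orfi, Pestov, Walk and Weiss \cite{gpww} studied how the domination condition can be weakened in metric
spaces when there is a fourth moment, or separate moments of the conditional mean and variance.
We give a necessary and sufficient condition on the space, with no extra moment and no assumption on ties.
It is not the condition that governs classification.

\subsection{The estimate and our Setup}
Let $(\Omega,\rho)$ be a separable metric space with closed balls $B(x,r)$, $r \geq 0$. Let
$(X,Y),(X_1,Y_1),\dots$ be i.i.d.\ in $\Omega\times\mathbb{R}$, let $\mu$ be the law of $X$ and let
$m(x)=\E(Y\,|\,X=x)$. A sequence of integers $1\le k=k_n\le n$ is \emph{admissible} if $k_n\to\infty$ and $k_n/n\to0$.

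Let $D_n(x)$ be the $k$-th smallest of the distances $\rho(x,X_1),\dots,\rho(x,X_n)$. Suppose that $a$ of them are
less than $D_n(x)$ and $b$ are at most $D_n(x)$, so that $a<k\le b$. As in \cite{stone}, tied samples share
their weight:
$$
m_n(x)=\sum_{i=1}^n W_i(x)Y_i,\qquad
W_i(x)=\begin{cases} 1/k &\mbox{if } \rho(x,X_i)<D_n(x),\\
\frac{k-a}{k(b-a)} &\mbox{if } \rho(x,X_i)=D_n(x),\\ 0&\mbox{otherwise.}\end{cases}
$$
Alternatively, one can use independent uniform labels to select $k-a$ of the tied samples at random. This gives
weights $\widetilde W_i\in\{0,1/k\}$, whose expectation given the data is $W_i$, and an estimate $\widetilde m_n$.
\begin{itemize}
\item The estimate is \emph{universally consistent in $L^p$} if $\E\int|m_n-m|^p\,d\mu\to0$ for every distribution
with $\E|Y|^p<\infty$.
\item It is \emph{strongly} so if $\int|m_n-m|^p\,d\mu\to0$ almost surely for every such distribution.
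\end{itemize}

\subsection{Stars and constellations.}
The estimate is at risk when many points have the same nearest neighbor. A \emph{star} of size $s$ consists of
a \emph{hub} $z$ and \emph{spokes} $x_1,\dots,x_s$, at distances $r_i=\rho(x_i,z)>0$, such that
$$\rho(x_i,x_j)>\max(r_i,r_j)\qquad\mbox{for all } i\neq j.$$
Its \emph{shadow} is $\bigcup_i B(x_i,r_i)$. A \emph{constellation} is a sequence of stars, with sizes tending to
infinity, in which no point of a star lies in the shadow of a later star.

A bound on the size of all stars is what \cite{ckp} calls finite Nagata dimension on the scale $+\infty$. It rules out
constellations, but it is not necessary for that. Take infinitely many points at distance $2$ from each other and at
distance $1$ from a point $o$: there are stars of every size, but all those of size at least $2$ contain $o$.
In many spaces the two conditions do agree.

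\begin{lem}
Suppose that $\Omega$ is compact, or that some point has an unbounded orbit under the isometries of $\Omega$.
Then $\Omega$ contains a constellation if and only if it contains stars of every size.
\end{lem}

\subsection{Main result}
For a Borel probability measure $\mu$ and a finite measure $\nu$, let $\M\nu(x)$ be the supremum of $\nu(B)/\mu(B)$
over the balls $B$ centered at $x$ with $\mu(B)>0$. We say that $\mu$ \emph{satisfies the maximal inequality} if
there is $\beta=\beta(\mu)<\infty$ such that
\begin{equation}\label{eq:max}
\mu\{\M\nu>\lambda\}\le \beta\,\nu(\Omega)/\lambda
\end{equation}
for all $\lambda>0$ and all finite measures $\nu$ concentrated on the support of $\mu$.

\begin{theorem}[Stone's theorem in metric spaces]\label{thm:main}
Let $\Omega$ be a separable metric space, let $1<p<\infty$ and let $(k_n)$ be admissible. The following are equivalent.
\begin{enumerate}[(a)]
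\item $\Omega$ contains no constellation.
\item Every Borel probability measure on $\Omega$ satisfies the maximal inequality.
\item $m_n$ is universally consistent in $L^p$.
\item $m_n$ is strongly universally consistent in $L^p$.
\end{enumerate}
If they fail, then for every $\Phi:[0,\infty)\to[0,\infty)$ there is a purely atomic distribution with $Y=m(X)\geq0$
and $\E\,\Phi(Y)<\infty$ for which $\int|m_n-m|\,d\mu$ and $\int|\widetilde m_n-m|\,d\mu$ tend to infinity in
probability along a subsequence.
\end{theorem}

Thus the answer depends neither on $p$ nor on $(k_n)$, and when it is negative no tail condition short of
boundedness repairs it. We derive (c) and (d) from \eqref{eq:max} one measure at a time, so both kinds of convergence
also hold for a doubling measure on an arbitrary separable space. Aldaz \cite{aldaz} proved that a maximal inequality
with one constant for all measures is equivalent to a bound on the size of stars; in (b) the constant may depend on
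the measure.\\

\textit{Examples.} Stars have bounded size in finite-dimensional normed spaces, where the unit vectors from the hub
towards the spokes are at least $1$ apart. The same is true in complete manifolds of nonnegative sectional curvature,
where the angles at the hub exceed $\pi/3$ by Toponogov's theorem. In an ultrametric space stars have size at most $1$.
So (c) and (d) hold in all these spaces.

In the next three spaces the classifier is universally consistent, while regression fails for a noiseless
response with Gaussian tails.
\begin{itemize}
\item \emph{The hyperbolic plane.} Any two of $s$ equally spaced points on a circle of radius $r$ are at distance
$2r-O_s(1)$. For large $r$ this is a star, and the Lemma applies.
\item \emph{Binary strings under edit distance.} The string $0^s$ is the hub of a star whose spokes are the strings
of length $s$ with a single $1$. The even values of $s$ give a constellation.
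\item \emph{A countable compact subset of $\ell^2$.} Take the origin, the hubs $2^{-s}e_0$ and the spokes
$2^{-s}e_0+4^{-s}e_i$ for $1\le i\le s$.
\end{itemize}

\subsection{Extensions: $p=1$ and random tie-breaking}
A \emph{weak star} is defined like a star, with the relaxed requirement
$$\rho(x_i,x_j)\ge\max(r_i,r_j)\quad\mbox{and}\quad\rho(x_i,x_j)>\min(r_i,r_j)\qquad\mbox{for all } i\ne j.$$
Shadows and \emph{weak constellations} are defined as before.

\begin{theorem}\label{thm:one}
Let $\Omega$ be separable, let $1<p<\infty$ and let $(k_n)$ be admissible. The following are equivalent.
\begin{enumerate}[(a)]
\item $\Omega$ contains no weak constellation.
\item For every $\mu$ there is $C<\infty$ such that, for all $n$ and all measurable $f\ge0$,
\begin{equation}\label{eq:stone}
\E\sum_{i=1}^nW_i(X)f(X_i)\le C\,\E f(X).
\end{equation}
\item $m_n$ is universally consistent in $L^1$.
\item $\widetilde m_n$ is universally consistent in $L^1$.
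\item $\widetilde m_n$ is universally consistent in $L^p$ for every admissible sequence.
\end{enumerate}
\end{theorem}

The Cantor space $\{0,1\}^{\mathbb N}$, in which two sequences that first differ at position $j$ are at distance
$2^{-j}$, is ultrametric and contains a weak constellation. Hence $m_n$ is universally consistent there in $L^p$ for
every $p>1$ but not for $p=1$, and the positive result cannot come from \eqref{eq:stone}. In spaces of this kind
it matters how ties are treated.

\begin{theorem}\label{thm:ties}
Let $1<p<\infty$ and let $(k_n)$ be admissible. If $\log n=O(k_n^{p-1})$, then $\widetilde m_n$ is universally
consistent in $L^p$ if and only if $\Omega$ contains no constellation. For every other admissible sequence,
$\widetilde m_n$ is not universally consistent in $L^p$ on the Cantor space.
\end{theorem}

For squared error the threshold is therefore $k_n\gtrsim\log n$.

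\subsection{Open questions.}
We prove almost sure convergence only for shared ties and $p>1$. Does it hold for $p=1$ in every space without weak
constellations? It would also be good to have a criterion for one fixed measure and one fixed sequence $(k_n)$.
The maximal inequality is sufficient, but it controls all scales at once, while the estimate only sees balls of mass
about $k/n$ and their boundaries.

\section{Proofs}

\subsection{Proof of the Lemma}
\begin{proof}
Discarding spokes leaves a star, so a constellation provides stars of every size. Conversely, assume that such stars
exist. If there is an unbounded orbit, we move each star so far away that its shadow misses the finitely many points
chosen before.

Now let $\Omega$ be compact. The spokes with $r_i>\varepsilon$ are $\varepsilon$-separated, so their number is bounded
in terms of $\varepsilon$. Discarding them, we get stars $S_\ell$ whose sizes tend to infinity and whose radii tend
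to $0$. Along a subsequence the hubs converge to a point $z$, which is then not isolated. Since stars are defined by
strict inequalities, a small perturbation ensures that $z\notin S_\ell$ for all $\ell$. The shadows shrink to $z$,
so each $S_j$ meets only finitely many of them. A further subsequence is a constellation.
\end{proof}

\subsection{Proof of the Main Theorem}
We first record two bounds on the weights. Let $b_i(x)$ be the number of $j\le n$ with $\rho(x,X_j)\le\rho(x,X_i)$.
The weights are a nonincreasing function of the distance and sum to one, so
\begin{equation}\label{eq:rank}
W_i(x)\le 1/b_i(x).
\end{equation}
This counting bound is used for normalized decreasing kernels in \cite{ss}. In the other direction, the definition
gives $W_i=\widetilde W_i=1/k$ if $b_i(x)\le k$, and
\begin{equation}\label{eq:lower}
W_i(x)\ge\min\Big(\frac1k,\frac1{2b_i(x)}\Big)\qquad\mbox{if at most $k/2$ samples are strictly closer to $x$ than $X_i$.}
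\end{equation}

\begin{proof}
Step 1 proves the last assertion. With $\Phi(t)=t^p$, it shows that each of (c) and (d) implies (a).
Steps 2 and 3 show that (a) implies (b). Steps 4 and 5 show that (b) implies (c) and (d).
Parts of the first two steps are written for weak stars as well, for later use.

\smallskip
\emph{Step 1: a constellation defeats the estimate.}
Fix a constellation or a weak constellation. Let $S_1$ be its first member and let $n_1=1$. For $\ell\ge2$ put
$\varepsilon_\ell=2^{-\ell}/n_{\ell-1}$, choose a large $n_\ell>n_{\ell-1}$, and set
$$w_\ell=\frac{k_{n_\ell}}{4n_\ell},\qquad s_\ell=\lfloor\varepsilon_\ell/w_\ell\rfloor-1 .$$
By increasing $n_\ell$ we can make $w_\ell$ as small and $s_\ell$ as large as we wish. In particular we may assume
$s_\ell w_\ell\ge\varepsilon_\ell/2$. Let $S_\ell$ be a member of the sequence that comes after $S_{\ell-1}$, trimmed to
exactly $s_\ell$ spokes. The $S_\ell$ are disjoint because each lies in its own shadow.
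Give mass $w_\ell$ to each point of $S_\ell$ for $\ell\geq2$, and put the remaining mass on the hub of $S_1$.
Let $Y=m(X)$, where $m$ equals a number $t_\ell>0$ at the hub of $S_\ell$ for $\ell\ge2$ and vanishes elsewhere.

Consider $n=n_\ell$ and $S_\ell=(z;x_1,\dots,x_{s_\ell})$, ordered so that $r_1\le r_2\le\cdots$. Call $x_i$
\emph{good} if
\begin{itemize}
\item none of the $n$ samples lies in a later star,
\item between $k/8$ and $k/2$ samples equal $z$, and at most $k/2$ equal $x_i$,
\item at most $ik/2$ samples lie in $\{z,x_1,\dots,x_{i-1}\}$.
\end{itemize}
The first condition fails with probability at most $n\sum_{j>\ell}\varepsilon_j\le2^{-\ell}$. Each point of $S_\ell$
receives $k/4$ samples on average, so by Chebyshev's inequality the others fail with probability at most $24/k$.
By Markov's inequality, for any fixed nonnegative weights on the spokes, the good spokes carry at least half of the total
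weight with probability at least $1-2^{1-\ell}-48/k$, which tends to one.

Suppose now that the $S_\ell$ are stars. The ball $B(x_i,r_i)$ contains no other spoke and no point of an earlier star.
If $x_i$ is good, it therefore contains at most $k$ samples. Every sample at $z$ then has weight $1/k$, and both
estimates are at least $t_\ell/8$ at $x_i$, while $m(x_i)=0$. With probability tending to one, both $L^1$ errors are at least
$$\frac{s_\ell}{2}\,w_\ell\,\frac{t_\ell}{8}\ge\frac{\varepsilon_\ell t_\ell}{32}.$$
Take $t_\ell=\ell/\varepsilon_\ell$. This number is known before $n_\ell$ is chosen, so we can arrange that
$w_\ell(t_\ell+\Phi(t_\ell))\le2^{-\ell}$. Then $\E Y$ and $\E\,\Phi(Y)$ are finite.

\smallskip
\emph{Step 2: large stars are heavy.}
Fix $\mu$. Call a star or weak star \emph{$\tau$-light} if $\mu(B(x_i,r_i))<\tau$ for all $i$. We claim:
\begin{equation}\label{eq:light}
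\parbox{0.85\textwidth}{If $\Omega$ contains no (weak) constellation, then there are $s\ge2$ and $\tau>0$ such that
the $\tau$-light (weak) stars of size $s$ form a $\mu^{s+1}$-null set.}
\end{equation}
Suppose not. Independently for each $\ell\ge2$, draw $S_\ell$ from $\mu^{\ell+1}$ conditioned on being a
$2^{-\ell}$-light (weak) star. Its shadow has mass at most $\ell2^{-\ell}$. Fix $j$ and condition on $(S_\ell)_{\ell>j}$.
By the Borel--Cantelli lemma, the points that lie in infinitely many of their shadows form a $\mu$-null set.
Each point of $S_j$ is independent of this set and has a law that is absolutely continuous with respect to $\mu$.
So almost surely every $S_j$ meets only finitely many shadows. A subsequence is then a (weak) constellation,
which proves \eqref{eq:light}.

\smallskip
\emph{Step 3: the maximal inequality.}
Assume (a), take $s,\tau$ from \eqref{eq:light}, and let $\Sigma$ be the support of $\mu$. By separability
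$\mu(\Sigma)=1$. The function $(x,r)\mapsto\mu(B(x,r))$ is upper semicontinuous, so the $\tau$-light stars of size $s$
form an open set. This set is null, and hence no such star has all its points in $\Sigma$.

We prove \eqref{eq:max} with $\beta=\max(s,1/\tau)$ by the usual greedy selection (compare \cite{ag, aldaz}).
We may assume that $\lambda\ge\nu(\Omega)/\tau$, since otherwise the bound exceeds $1$. By right continuity in the radius,
positive rational radii suffice in the definition of $\M$. It is therefore enough to treat finitely many radii
$u_1>\dots>u_h>0$ and to bound the measure of the union of the sets
$$E_j=\{x\in\Sigma:\ \nu(B(x,u_j))>\lambda\,\mu(B(x,u_j))\}.$$
For $x \in E_j$ the ball $B(x,u_j)$ has mass less than $\tau$. For $j=1,\dots,h$ in turn, take a maximal set of still
uncovered points of $E_j$ with mutual distances greater than $u_j$, and select the balls of radius $u_j$ around them.
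We obtain countably many balls that cover $\bigcup E_j$, and the distance between two centers exceeds both radii.
A point of $\Sigma$ lying in $s$ of these balls would be the hub of a $\tau$-light star in $\Sigma$. Summing over the
selected balls, we get
$$\mu\Big(\bigcup E_j\Big)\le\sum\mu(B)\le\frac1\lambda\sum\nu(B)\le\frac{s\,\nu(\Omega)}{\lambda}.$$

\smallskip
\emph{Step 4: an empirical maximal inequality.}
From now on we only assume \eqref{eq:max}. Constants $C$ depend on $\beta$ and $p$. Almost surely all samples
lie in $\Sigma$. Then, for $\mu$-almost every $x$, each ball around $x$ that contains a sample has positive mass.

Let $Z$ be a function of $(X,Y)$ with $\E|Z|^p<\infty$, and let $Z_i$ be the same function of $(X_i,Y_i)$.
Let $M_n(x)$ be the largest average of $|Z_i|$ over a nonempty set of the form $\{i\le n:X_i\in B(x,r)\}$. We show that
\begin{equation}\label{eq:emp}
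\sup_{n\ge2}\E\int M_n^p\,d\mu\le C\,\E|Z|^p\qquad\mbox{and}\qquad
\limsup_{n\to\infty}\int M_n^p\,d\mu\le C\,\E|Z|^p\quad\mbox{a.s.}
\end{equation}

For a set $J$ of $N$ indices write $\#_JB=|\{j\in J:X_j\in B\}|$. The quantity
$$R_J(x)=\sup_{r\ge0}\frac{N\mu(B(x,r))}{1+\#_JB(x,r)}$$
measures how badly a ball around $x$ is undersampled. For fixed $x$, we can realize the distances by independent
uniform variables $U_j$ in such a way that $X_j\in B(x,r)$ if and only if $U_j\le\mu(B(x,r))$. If $R_J(x)>t\ge2$, then
for some $i\geq1$ with $ti<N$, fewer than $i$ of the $U_j$ lie in $[0,ti/N]$. Chernoff's bound gives
\begin{equation}\label{eq:R}
\PP(R_J(x)>t)\le\sum_{i\ge1}e^{-ti/8}\le5e^{-t/8}\qquad(t\ge2).
\end{equation}

Let $N$ be a power of two. Let $(I,J)$ be one of the two pairs of disjoint sets
$$(\{1,\dots,N\},\{N+1,\dots,2N\}),\qquad(\{N+1,\dots,4N\},\{1,\dots,N\}).$$
For nonempty $A\subset I$ let $B_A(x)$ be the ball around $x$ of radius $\max_{i\in A}\rho(x,X_i)$.
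For $y\in\mathbb{R}^I$ define
$$Hy(x)=\max_{\emptyset\ne A\subset I}\ \frac{\sum_{i\in A}|y_i|}{|A|+\#_JB_A(x)}.$$
Take $y_i=Z_i$ and $A=\{i\in I: i\le n,\ X_i\in B(x,r)\}$. This shows that, for all $2N\le n<4N$ at once, $M_n$ is at
most the sum of the two functions $Hy$ that belong to the two pairs. It remains to bound $F=\int (Hy)^p\,d\mu$ for each pair.

Condition on the data with indices in $I$. Write $\PP_J$ and $\E_J$ for probability and expectation over
$(X_j)_{j\in J}$, and let $R=R_J$. The map $H$ is subadditive and satisfies
$$Hy\le\max_i|y_i|\qquad\mbox{and}\qquad Hy\le\frac RN\,\M\nu,\quad\mbox{where }\nu=\sum_{i\in I}|y_i|\delta_{X_i}.$$
Consider the measure $d\pi=(1+R^2)\,d\PP_J\,d\mu$. We split according to $j-1\le R<j$ and use \eqref{eq:max} and \eqref{eq:R}:
$$\pi\{Hy>\lambda\}\le\sum_{j\ge1}(1+j^2)\sup_x\PP_J(R(x)\ge j-1)\ \mu\Big\{\M\nu>\frac{N\lambda}j\Big\}
\le\frac{C}{N\lambda}\sum_{i\in I}|y_i|.$$
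Removing the entries with $|y_i|\le\lambda$ lowers $Hy$ by at most $\lambda$. Hence
$\pi\{Hy>2\lambda\}\le \frac{C}{N\lambda}\sum_{|y_i|>\lambda}|y_i|$. Integrating against $\lambda^{q-1}d\lambda$,
as in Marcinkiewicz interpolation, we find
\begin{equation}\label{eq:q}
\E_J\int(Hy)^q(1+R^2)\,d\mu\le\frac CN\sum_{i\in I}|y_i|^q\qquad\mbox{for } q\in\{p,2p\}.
\end{equation}
The case $q=p$ proves the first half of \eqref{eq:emp}.

For the second half we bound the variance of $F$. Let $A(x)$ be the first maximizer in the definition of $Hy(x)$, in some
fixed order, and let $B_x=B_{A(x)}(x)$. Replace one $X_j$, $j\in J$, by an independent copy $X'$, and call the new
integral $F_j'$. The denominator that belongs to $A(x)$ is at least $1+\#_JB_x\ge N\mu(B_x)/R(x)$, and it grows by at
most $1_{B_x}(X')$. Since $(1+u)^{-p}\ge1-pu$ for $u\geq0$,
$$F-F_j'\le\frac pN\int (Hy)^p(x)\,R(x)\,\frac{1_{B_x}(X')}{\mu(B_x)}\,d\mu(x)=\frac pN\,T^*\big((Hy)^pR\big)(X').$$
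Here $T^*$ is the adjoint of $Tf(x)=\mu(B_x)^{-1}\int_{B_x}f\,d\mu$. We have $|Tf|\le\M(|f|\mu)$, so \eqref{eq:max} and the
same interpolation show that $T$ and $T^*$ have norm at most $C$ on $L^2(\mu)$. The Efron--Stein inequality
\cite[Theorem 3.1]{blm} and \eqref{eq:q} now give
$$\operatorname{Var}_JF\le\sum_{j\in J}\E_{J,X'}(F-F_j')_+^2\le\frac CN\,\E_J\int(Hy)^{2p}R^2\,d\mu
\le\frac C{N^2}\sum_{i\in I}|Z_i|^{2p}.$$
We apply Chebyshev's inequality conditionally and then average over the data in $I$. For $0<\eta<1$ this yields
$$\PP(F-\E_JF>\eta)\le\E\min\Big(1,\frac{C}{\eta^2N^2}\sum_{i\in I}|Z_i|^{2p}\Big)
\le\frac{CN}{\eta^2}\,\E\min\Big(1,\frac{|Z|^{2p}}{N^2}\Big).$$
The sum of $N\min(1,t^2/N^2)$ over the powers of two is at most $4t$, so these probabilities are summable. Thus
$\limsup_N(F-\E_JF)\le0$ almost surely. By \eqref{eq:q} and the strong law of large numbers,
$\limsup_N\E_JF\le C\,\E|Z|^p$. This proves \eqref{eq:emp}.

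\smallskip
\emph{Step 5: consistency.}
Let $\varepsilon>0$. Truncate $Y$ at a high level to get $Y'$, put $\xi=Y'-\E(Y'|X)$, and approximate $\E(Y'|X=\cdot)$
in $L^p(\mu)$ by a bounded continuous function $g$. In this way
$$Y=g(X)+\xi+Z,\qquad |\xi|\le L,\qquad\E(\xi|X)=0,\qquad\E|Z|^p\le\varepsilon$$
for some $L<\infty$, and
\begin{equation}\label{eq:split}
m_n-m=\Big(\sum_iW_i\,g(X_i)-g\Big)+\sum_iW_i\xi_i+\sum_iW_iZ_i+(g-m).
\end{equation}
For the last term, Jensen's inequality gives $\int|g-m|^pd\mu\le\varepsilon$. The vector $(W_i(x))_i$ is a convex
combination of the uniform weights on the $b$ nearest samples and, if $a>0$, on the $a$ nearest samples. So the third term
is at most $M_n$ in absolute value, and \eqref{eq:emp} applies to it.

The first two terms are uniformly bounded. It suffices to show that they tend to zero in $L^1(\mu)$ almost surely.
Apply the strong law to the sets of a countable base. As $k/n\to0$, almost surely $D_n(x)\to0$ for every
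$x\in\Sigma$ (this argument goes back to \cite{ch}). Dominated convergence then handles the first term.

Let $G_n=\int|\sum_iW_i\xi_i|\,d\mu$ and condition on $X_1,\dots,X_n$. Since $\sum_iW_i^2\le1/k$, the conditional mean
of $G_n$ is at most $L/\sqrt k$. Changing $\xi_i$ changes $G_n$ by at most $2Lc_i$, where $c_i=\int W_i\,d\mu$ and
$\sum_ic_i=1$. With $R=R_{\{1,\dots,n\}}$, the bound \eqref{eq:rank} gives $W_i\le2R\,\M\delta_{X_i}/n$, and therefore
$$c_i\le\mu\{R>n^{1/3}\}+\mu\{\M\delta_{X_i}>n^{1/3}\}+2n^{-1/3}.$$
By \eqref{eq:R} and Markov's inequality, the first summand is at most $n^{-1/3}$ outside of events with summable
probabilities. Outside of these events, \eqref{eq:max} gives $\sum_ic_i^2\le\max_ic_i\le(\beta+3)n^{-1/3}$.
By the bounded differences inequality \cite[Theorem 6.2]{blm}, the conditional probability that
$G_n>L/\sqrt k+\eta$ is then at most $\exp(-\eta^2n^{1/3}/(2L^2(\beta+3)))$. Hence $G_n\to0$ almost surely.
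Letting $\varepsilon\to0$ along a sequence proves (c) and (d).
\end{proof}

We will reuse one consequence of Step 5. The first two terms of \eqref{eq:split} tend to zero in mean for every $\mu$ and
every $p\ge1$, and also with $\widetilde W_i$ in place of $W_i$, since this only needs $D_n\to0$ and
$\sum_i\widetilde W_i^2=1/k$. Consequently $\widetilde m_n$ is universally consistent in $L^p$ as soon as
\begin{equation}\label{eq:enough}
\sup_{n\geq2}\E\int\Big|\sum_i\widetilde W_iZ_i\Big|^pd\mu\le C\,\E|Z|^p
\end{equation}
for every $\mu$, with a constant that does not depend on $Z$. The same holds for $m_n$ and $W_i$.

\subsection{The result for $p=1$}
\begin{proof}[Proof of Theorem \ref{thm:one}]
\emph{(a) implies (b).} Take $s,\tau$ from the weak version of \eqref{eq:light}. Put $X_0=X$ and $r_i=\rho(X_i,X_0)$.
Let $V_i$ be the weight that the query $X_i$ gives to $X_0$ in the sample $(X_j)_{0\le j\le n,\,j\ne i}$.
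By exchangeability, the left side of \eqref{eq:stone} equals $\E\big(f(X_0)\sum_{i=1}^nV_i\big)$. We split this sum in three.

By \eqref{eq:rank}, the indices with $r_i=0$ contribute at most $1$. Next, we use the elementary bound
\begin{equation}\label{eq:bin}
\E\frac1{1+\operatorname{Bin}(n-1,q)}\le\frac1{nq}.
\end{equation}
Together with \eqref{eq:rank}, it gives $\E(V_i|X_0,X_i)\le1/(n\tau)$ whenever $\mu(B(X_i,r_i))\ge\tau$. Given $X_0$,
these indices contribute at most $1/\tau$ in expectation.

Let $\Lambda$ be the set of the remaining indices with $V_i>0$, and let $v=\sum_{i\in\Lambda}V_i$. A pair in $\Lambda$ can violate
the weak star condition with hub $X_0$ in two ways.
\begin{itemize}
\item $\rho(X_i,X_j)<\max(r_i,r_j)$. As $V_i>0$, fewer than $k$ indices $j\ne i$ satisfy $\rho(X_i,X_j)<r_i$.
Also $V_j\le1/k$. So the sum of $V_iV_j$ over these pairs is at most $v$.
\item $\rho(X_i,X_j)=r_i=r_j$. If $i$ belongs to $e_i$ such pairs, then $e_iV_i\le1$ by \eqref{eq:rank}.
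So the sum of $V_iV_j$ over these pairs is at most $\frac12\sum_ie_iV_i^2\le v/2$.
\end{itemize}
Keep each $i\in\Lambda$ independently with probability $V_i/2$, and delete one member of every violating pair that was kept.
On average at least $v/2-v/4-v/8=v/8$ indices survive. They are the spokes of a $\tau$-light weak star, and almost surely
the sample contains no such star of size $s$. Hence $v\le8s$, and \eqref{eq:stone} holds with $C=1+1/\tau+8s$.

\emph{Consequences of (b).} By Jensen's inequality, the expectation in \eqref{eq:enough} is at most
$\E\sum_iW_i(X)|Z_i|^p$, for either kind of weights and any $p\geq1$. Applying \eqref{eq:stone} to
$f=\E(|Z|^p\,|\,X=\cdot)$ proves \eqref{eq:enough}. So (b) implies (c) and (d). Since (a) gives (b) for every
sequence, (a) also implies (e).

\emph{Each of (c) and (d) implies (a).} Run the construction of Step 1 on a weak constellation. The only point of
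$S_\ell$ that is strictly closer to $x_i$ than $z$ is $x_i$ itself, and $B(x_i,r_i)$ contains no $x_j$ with $j>i$.
If $x_i$ is good, this ball therefore holds at most $ik$ samples, and \eqref{eq:lower} gives $m_n(x_i)\ge t_\ell/(16i)$.
We sum over the good spokes. (The same harmonic sum is behind the failure of Stone's lemma with ties in \cite{ckp}.)
With probability tending to one,
$$\int|m_n-m|\,d\mu\ge\frac{w_\ell t_\ell\log s_\ell}{32}.$$
Choose $n_\ell$ with $\log s_\ell\ge4^\ell$ and put $t_\ell=2^{-\ell}/w_\ell$. Then $\E Y\leq1$ and the expected error is
unbounded. By Jensen's inequality the expected error of $\widetilde m_n$ is at least as large.

\emph{(e) implies (a).} We first prove a bound for a single weak star of size $s$, with ordered radii. Suppose that each
of its points has mass $1/n$ and that the rest of its shadow has mass at most $1/n$. Let $Y=m(X)\ge0$ equal $t$ at the hub
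and $0$ at the spokes. We claim that, for $16\le k\le s$,
\begin{equation}\label{eq:slow}
\E\int|\widetilde m_n-m|^p\,d\mu\ge\frac{t^p}{20n}\,k^{1-p}\log\frac sk.
\end{equation}
Fix $k\le i\le s$ and condition on $X_1=z$. The open ball of radius $r_i$ around $x_i$ has mass at most $2/n$, and the
closed ball has mass at most $(i+2)/n$. By Markov's inequality, with probability at least $1/2$ they hold at most
$8\le k/2$ and at most $4(i+2)\le5i$ samples, respectively. In that case \eqref{eq:lower} gives $W_1(x_i)\ge1/(10i)$. Since
$\widetilde m_n^p\ge\sum_j(\widetilde W_jY_j)^p=k^{1-p}\sum_j\widetilde W_jY_j^p$, we obtain
$$\E\,\widetilde m_n(x_i)^p\ge k^{1-p}\,t^p\,n\,\PP(X_1=z)\,\E(W_1(x_i)|X_1=z)\ge\frac{k^{1-p}t^p}{20i}.$$
Multiplying by $1/n$ and summing over $i$ proves \eqref{eq:slow}.

Now let $(S_\ell)$ be a weak constellation and let $\kappa_\ell=\ell+16$. Pass to a subsequence whose sizes satisfy
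$\kappa_\ell^{1-p}\log(s_\ell/\kappa_\ell)\ge4^\ell$. Let $n_1=1$, and for $\ell\geq2$ choose $n_\ell$ with
$(s_\ell+1)/n_\ell\le2^{-\ell}/n_{\ell-1}$. Setting $k_n=\kappa_\ell$ for $n_\ell\le n<n_{\ell+1}$, $\ell\geq2$, and $k_n=1$
for $n<n_2$ defines an admissible sequence. Define the distribution as in Step 1, but with mass $1/n_\ell$ at each point of
$S_\ell$ and with $t_\ell^p=2^{-\ell}n_\ell$. Then $\E Y^p\le1$. The stars after $S_\ell$ have total mass at most
$1/n_\ell$, so \eqref{eq:slow} applies. The expected error at $n=n_\ell$ is at least $2^\ell/20$.
\end{proof}

\subsection{The result for random tie-breaking}
\begin{proof}[Proof of Theorem \ref{thm:ties}]
If there is a constellation, Theorem \ref{thm:main} shows that $\widetilde m_n$ is not universally consistent. Assume that
there is none, so that \eqref{eq:max} holds.

Given $x$ and the data, $\sum_i\widetilde W_i|Z_i|$ is a constant plus the sum of a sample drawn without replacement.
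Drawing with replacement instead can only increase the expectation of a continuous convex function of this sum
\cite[Theorem 4]{hoeffding}. Rosenthal's inequality \cite{rosenthal} states that
$\E(\sum\zeta_j)^p\le C_p\big((\sum\E\zeta_j)^p+\sum\E\zeta_j^p\big)$ for independent $\zeta_j\ge0$. Together they give
$$\E\int\Big(\sum_i\widetilde W_i|Z_i|\Big)^pd\mu\le C\,\E\int M_n^p\,d\mu+Ck^{1-p}\,\E\int\sum_iW_i|Z_i|^p\,d\mu.$$
The first term is controlled by \eqref{eq:emp}. For the second, \eqref{eq:rank}, \eqref{eq:bin} and \eqref{eq:max} yield
$$n\,\E\Big(\int W_1\,d\mu\ \Big|\ X_1,Y_1\Big)\le\int\min(n,\M\delta_{X_1})\,d\mu\le1+\beta\log n.$$
So the second term is at most $Ck^{1-p}(1+\beta\log n)\,\E|Z|^p$. If $\log n=O(k^{p-1})$, this proves \eqref{eq:enough}.

Finally, suppose that $k_n^{p-1}/\log n\to0$ along a subsequence, and let $\Omega$ be the Cantor space. For any
$\ell,s\ge1$, the points
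$$z=1^\ell0\,000\cdots,\qquad x_i=1^\ell0\,0^{s-i}1\,000\cdots\quad(1\le i\le s)$$
satisfy $\rho(x_i,x_j)=r_j>r_i$ for $i<j$. They form a weak star whose shadow lies in the cylinder with prefix $1^\ell0$.
These cylinders are disjoint, so any sizes $s_\ell\to\infty$ give a weak constellation.
Along the subsequence we have $\log(\lfloor\sqrt n\rfloor/k_n)\sim\frac12\log n$. We can therefore choose
$n_1<n_2<\cdots$ such that $s_\ell=\lfloor\sqrt{n_\ell}\rfloor$ and $k=k_{n_\ell}$ satisfy
$$k\ge16,\qquad\frac{s_\ell+1}{n_\ell}\le2^{-\ell},\qquad k^{1-p}\log\frac{s_\ell}k\ge4^\ell.$$
Give mass $1/n_\ell$ to each point of the $\ell$-th weak star, and put the remaining mass on $111\cdots$. Let $Y^p=2^{-\ell}n_\ell$
at the $\ell$-th hub and $Y=0$ elsewhere. Then $\E Y^p\le1$, and by \eqref{eq:slow} the expected error at $n=n_\ell$ is at
least $2^\ell/20$.
\end{proof}

\begin{thebibliography}{99}

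\bibitem{aldaz} J. M. Aldaz, Kissing numbers and the centered maximal operator, \emph{J. Geom. Anal.} 31 (2021).

\bibitem{ag} P. Assouad and T. Quentin de Gromard, Recouvrements, d\'erivation des mesures et dimensions,
\emph{Rev. Mat. Iberoam.} 22 (2006).

\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{cg} F. C\'erou and A. Guyader, Nearest neighbor classification in infinite dimension,
\emph{ESAIM Probab. Stat.} 10 (2006).

\bibitem{cd} K. Chaudhuri and S. Dasgupta, Rates of convergence for nearest neighbor classification, \emph{NIPS}, 2014.

\bibitem{ckp} B. Collins, S. Kumari and V. G. Pestov, Universal consistency of the $k$-NN rule in metric spaces and
Nagata dimension, \emph{ESAIM Probab. Stat.} 24 (2020).

\bibitem{ch} T. Cover and P. Hart, Nearest neighbor pattern classification, \emph{IEEE Trans. Inform. Theory} 13 (1967).

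\bibitem{devroye} L. Devroye, On the almost everywhere convergence of nonparametric regression function estimates,
\emph{Ann. Statist.} 9 (1981).

\bibitem{dgkl} L. Devroye, L. Gy\"orfi, A. Krzy\.zak and G. Lugosi, On the strong universal consistency of nearest neighbor
regression function estimates, \emph{Ann. Statist.} 22 (1994).

\bibitem{ffl} L. Forzani, R. Fraiman and P. Llop, Consistent nonparametric regression for functional data under the
Stone--Besicovitch conditions, \emph{IEEE Trans. Inform. Theory} 58 (2012).

\bibitem{gpww} L. Gy\"orfi, V. G. Pestov, H. Walk and R. Weiss, On $k$-nearest-neighbor regression in metric spaces,
arXiv:2610.41896, 2026.

\bibitem{hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables,
\emph{J. Amer. Statist. Assoc.} 58 (1963).

\bibitem{pestov} V. G. Pestov, Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III,
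preprint, 2025.

\bibitem{preiss} D. Preiss, Dimension of metrics and differentiation of measures, in \emph{General Topology and its
Relations to Modern Analysis and Algebra V}, Heldermann, 1983.

\bibitem{rosenthal} H. P. Rosenthal, On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables,
\emph{Israel J. Math.} 8 (1970).

\bibitem{ss} U. Shaham and S. Steinerberger, Stochastic Neighbor Embedding separates well-separated clusters,
arXiv:1702.02670, 2017.

\bibitem{stone} C. J. Stone, Consistent nonparametric regression, \emph{Ann. Statist.} 5 (1977).

\end{thebibliography}

\end{document}
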